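# A two-impulse proof of pointwise second-order conditions for the free endpoint Mayer problem with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankowska and Tonon proved that, in the Mayer problem with free endpoint and closed control set $U$, a singular optimal control satisfies the Goh and generalized Legendre-Clebsch conditions at almost every time when it lies in the interior of $U$, provided the coefficients of the second variation are regular enough in time. We give a short self-contained proof. Testing the second variation on two impulses gives one inequality between two instants. Its limit as the instants merge is the Goh condition, and its difference quotient gives the generalized Legendre-Clebsch condition.

The same inequality gives their conditions on the faces of a convex polytope and on a smooth boundary. Weak local minimality suffices, and the Goh condition needs no regularity in time beyond measurability and integrable bounds on the derivatives of the dynamics. The second condition needs two coefficients, and on a smooth boundary also the control, to be differentiable in time.

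**Key words.** Optimal control, singular control, Goh condition, generalized Legendre-Clebsch condition.

**AMS Mathematics Subject Classification.** 49K15.

## 1. Introduction

Let $U\subset\mathbb R^m$ be closed. We study the Mayer problem of minimizing $\varphi(x(1))$ over the pairs $(x(\cdot),u(\cdot))$, with $x:[0,1]\to\mathbb R^n$ absolutely continuous and $u$ measurable, such that

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e. in }[0,1],\qquad x(0)=x_0. \tag{1.1}$$

Set $\mathcal H(t,x,p,u):=\langle p,f(t,x,u)\rangle$. Given a local minimizer $(\bar x,\bar u)$, let $p$ solve

$$-p'(t)=f_x[t]^*p(t),\qquad p(1)=-\nabla\varphi(\bar x(1)). \tag{1.2}$$

Here $^*$ is transposition and $[t]$ indicates evaluation along $\bar x,p,\bar u$ at time $t$.

In the singular case $\mathcal H_{uu}[t]=0$, the classical Legendre-Clebsch condition is empty. The conditions of Goh [8] replace it. For an open control set and sufficiently regular data, they say that the matrix

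$$M(t):=\mathcal H_{xu}[t]f_u[t]$$

is symmetric (the Goh condition) and that

$$R(t):=\tfrac12 f_u[t]^*\mathcal H_{xx}[t]f_u[t]-\tfrac12\Big(\frac{d}{dt}\mathcal H_{xu}[t]\Big)f_u[t]-\mathcal H_{xu}[t]f_x[t]f_u[t]+\tfrac12\mathcal H_{xu}[t]\frac{d}{dt}f_u[t]$$

is negative semi-definite (the generalized Legendre-Clebsch condition).

Frankowska and Tonon [6, Theorem 3.1] extended both conditions to an arbitrary closed $U$, at almost every $t$ with $\bar u(t)\in\operatorname{Int}U$. Their hypotheses are recalled in Section 3. They also obtained versions on the boundary of a convex polytope and of a smooth set [6, Theorems 4.3 and 5.7]. The obstacle is that the set $E$ of times at which the control can be varied is only measurable and may contain no interval. Their proof starts from the maximum principle and an integral inequality based on the work of Hoehener [10]. It then selects a density point where a symmetric block of $M$ is smallest, builds variations with two scales, applies the Goh transformation [9] and estimates the resulting terms.

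The proof given here avoids these steps. In the singular case the second variation has the form

$$\Omega(v)=\int_0^1\!\!\int_0^t v(t)^*G(t)F(s)v(s)\,ds\,dt \tag{1.3}$$

for two explicit matrix functions $F$ and $G$. If $\Omega(v)\le0$ for all $v$ supported in $E$, then impulses $a$ and $b$ placed at instants $s<t$ of $E$ give

$$a^*G(s)F(s)a+2\,b^*G(t)F(s)a+b^*G(t)F(t)b\le0. \tag{1.4}$$

Letting $t-s\to0$ yields the Goh condition. Taking $b=-a$ and first dividing by $t-s$ yields $R\le0$. The widths of the impulses go to zero before their distance does, so the shape of $E$ between $s$ and $t$ plays no role. Apart from basic facts on integration and differential equations, we use only Lusin's theorem.

Several ingredients are classical. The matrix adjoint equation behind (1.3) goes back to Gabasov and Kirillova, see [7], and to Jacobson [11]. The closest argument we know is that of Lou [13, Theorems 4.1 and 4.3]. He derives the analogue of (1.3) for relaxed variations and tests it on one short interval, obtaining a condition of Jacobson type. Frankowska and Hoehener [5] prove conditions of that type for measurable controls that may lie on $\partial U$. Pairs of opposite pulses were used by Kelley [12], and packets of needle variations are discussed in [7]. Inequalities coupling several instants, as (1.4) does, are known as multipoint conditions, notably from the work of Srochko. Our contribution is to extract both conditions from (1.4) on an arbitrary measurable set, and to reduce the theorems of [6] quoted above to this one step.

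Other derivations rescale variations on an interval, for open control sets [1], or use the Goh transformation [3, 4]. Angrisani and Rampazzo [2] treat control-affine systems with general control sets by Lie bracket variations, which have to be admissible on a one-sided neighborhood of the given time. These works allow endpoint constraints, whereas our endpoint is free.

Section 2 contains the two lemmas on which everything rests. Section 3 proves the main theorem. Sections 4 and 5 treat convex polytopes and smooth boundaries. Section 6 explains why the statements of [6] on endpoint constraints are left aside.

## 2. Preliminaries

Let $B$ be the closed unit ball, $|E|$ the Lebesgue measure of a set $E$ and $\chi_E$ its characteristic function. A matrix $A$ is *symmetric on* a subspace $P$ if $a^*Ab=b^*Aa$ for all $a,b\in P$. We write $A\le0$ *on* $P$ if $a^*Aa\le0$ for all $a\in P$, and $A=0$ *on* $P$ if $a^*Aa=0$ for all $a\in P$. For $u\in U$, let $P_u$ be the largest subspace contained in the tangent cone $\{a:\ d_U(u+ha)=o(h)\text{ as }h\to0+\}$, where $d_U$ is the distance to $U$. We regard $\mathcal H_x$ and $\mathcal H_u$ as rows and $\mathcal H_{xu}$ as an $m\times n$ matrix, and often omit $[t]$.

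Throughout, $(\bar x,\bar u)$ is a *weak local minimizer*: it is optimal among the pairs satisfying (1.1) for which $\|x-\bar x\|_\infty+\|u-\bar u\|_\infty$ is small enough. Every strong local minimizer has this property. Our standing assumption is the following.

**(A)** The map $f$ is measurable in $t$, and $\varphi$ is $C^2$ near $\bar x(1)$. There are $\delta>0$ and $\kappa\in L^1(0,1)$ such that, for a.e. $t$, the map $f(t,\cdot,\cdot)$ is $C^2$ on the $\delta$-neighborhood of $(\bar x(t),\bar u(t))$, with first and second derivatives bounded there by $\kappa(t)$.

This follows from the standing assumptions (c)–(e) of [6], where measurability in $t$ is implicit.

Let $X$ and $W$ be the absolutely continuous matrix solutions of

$$X'=f_xX,\quad X(0)=I,\qquad\quad -W'=f_x^*W+Wf_x+\mathcal H_{xx},\quad W(1)=-\varphi''(\bar x(1)).$$

Then $X$ is invertible, and $W$ is symmetric by uniqueness. Define the integrable functions

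$$F:=X^{-1}f_u,\qquad G:=(\mathcal H_{xu}+f_u^*W)X,$$

and define $\Omega$ on $L^\infty([0,1];\mathbb R^m)$ by (1.3). Since $GF=M+f_u^*Wf_u$, we have

$$GF-(GF)^*=M-M^*. \tag{2.1}$$

Let $D$ be the set of times in $(0,1)$ at which $f_u[\cdot]$ and $\mathcal H_{xu}[\cdot]$ are differentiable, so that $R$ is defined. With $N:=\frac{d}{dt}f_u-f_xf_u$, the product rule gives, a.e. in $D$,

$$F'=X^{-1}N,\qquad G'=\Big(\frac{d}{dt}\mathcal H_{xu}+\mathcal H_{xu}f_x-f_u^*\mathcal H_{xx}+N^*W\Big)X.$$

Hence $GF'-G'F=2R+(f_u^*WN-N^*Wf_u)$. The last bracket is skew-symmetric, so a.e. in $D$

$$a^*(GF'-G'F)a=2\,a^*Ra\qquad\forall\,a\in\mathbb R^m. \tag{2.2}$$

The first lemma is the usual second-order expansion of the cost; compare [10, 13].

**Lemma 2.1.** *Let $v,w\in L^\infty([0,1];\mathbb R^m)$ be such that $u_h:=\bar u+hv+h^2w\in U$ a.e., for all small $h>0$. Then $\int_0^1\mathcal H_uv\,dt\le0$. If this integral is zero, then*

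$$\int_0^1\Big(\mathcal H_uw+\tfrac12v^*\mathcal H_{uu}v\Big)dt+\Omega(v)\le0.$$

*Proof.* By (A) and Gronwall's inequality, for small $h$ the trajectory $x_h$ of $u_h$ exists on $[0,1]$, and $y_h:=(x_h-\bar x)/h$ is bounded uniformly in $t$ and $h$. Taylor's formula gives $y_h'=f_xy_h+f_uv+O(h)\kappa$. By Gronwall's inequality again, $y_h$ converges uniformly to the solution of $y'=f_xy+f_uv$, $y(0)=0$, which is

$$y(t)=X(t)\int_0^tF(s)v(s)\,ds.$$

By (1.2) and Taylor's formula,

$$\begin{aligned}\langle p,x_h-\bar x\rangle'&=\mathcal H(t,x_h,p,u_h)-\mathcal H[t]-\mathcal H_x[t](x_h-\bar x)\\&=h\,\mathcal H_uv+h^2\Big(\mathcal H_uw+\tfrac12v^*\mathcal H_{uu}v+v^*\mathcal H_{xu}y+\tfrac12y^*\mathcal H_{xx}y+r_h\Big),\end{aligned}$$

where $r_h\to0$ a.e. and $|r_h|$ is bounded by a fixed multiple of $\kappa$. The equation for $W$ gives

$$\big(\tfrac12y^*Wy\big)'=v^*f_u^*Wy-\tfrac12y^*\mathcal H_{xx}y.$$

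We integrate these two identities and note that $\int_0^1v^*(\mathcal H_{xu}+f_u^*W)y\,dt=\Omega(v)$. Minimality then gives

$$\begin{aligned}0\ge\varphi(\bar x(1))-\varphi(x_h(1))&=\langle p(1),x_h(1)-\bar x(1)\rangle+\tfrac{h^2}{2}\,y(1)^*W(1)y(1)+o(h^2)\\&=h\int_0^1\mathcal H_uv\,dt+h^2\Big(\int_0^1\big(\mathcal H_uw+\tfrac12v^*\mathcal H_{uu}v\big)dt+\Omega(v)\Big)+o(h^2).\end{aligned}$$

Both claims follow as $h\to0+$. □

The second lemma passes from integral to pointwise conditions. It does not involve the control problem.

**Lemma 2.2 (Two impulses).** *Let $F$ and $G$ be any integrable matrix functions on $[0,1]$, of sizes $n\times m$ and $m\times n$, and let $E\subset[0,1]$ be measurable. Suppose that the form (1.3) is nonpositive for all bounded measurable $v$ vanishing outside $E$. Then for a.e. $t\in E$:*

*(i) $G(t)F(t)$ is symmetric;*

*(ii) if $F$ and $G$ are differentiable at $t$, then $G(t)F'(t)-G'(t)F(t)\le0$ on $\mathbb R^m$.*

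*Proof.* By Lusin's theorem, $E$ is, up to a null set, a countable union of measurable sets on each of which the restrictions of $F$ and $G$ are continuous. The hypothesis passes to subsets, so we may assume that $E$ is one of these sets. Next, remove from $E$ every open interval with rational endpoints that meets $E$ in a null set. Only a null set is lost, and now

$$E_t^\varepsilon:=E\cap(t-\varepsilon,t+\varepsilon)$$

has positive measure for all $t\in E$ and $\varepsilon>0$. In particular $E$ has no isolated points. Put $\rho_t^\varepsilon:=\chi_{E_t^\varepsilon}/|E_t^\varepsilon|$.

Let $s<t$ belong to $E$, let $a,b\in\mathbb R^m$, and take $v=\rho_s^\varepsilon a+\rho_t^\varepsilon b$ with $2\varepsilon<t-s$. The four probability densities

$$\rho_s^\varepsilon(\tau)\rho_s^\varepsilon(\sigma),\qquad\rho_t^\varepsilon(\tau)\rho_s^\varepsilon(\sigma),\qquad\rho_t^\varepsilon(\tau)\rho_t^\varepsilon(\sigma),\qquad\rho_s^\varepsilon(\tau)\rho_t^\varepsilon(\sigma)$$

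give the triangle $\{\sigma<\tau\}$ the masses $\frac12,1,\frac12,0$, the first and third by symmetry. The kernel $G(\tau)F(\sigma)$ is continuous on $E\times E$. Letting $\varepsilon\to0+$ in $2\Omega(v)\le0$, we therefore get

$$a^*G(s)F(s)a+2\,b^*G(t)F(s)a+b^*G(t)F(t)b\le0. \tag{2.3}$$

Fix $t_0\in E$. As $t_0$ is not isolated, there is a sequence of pairs $s<t$ in $E$, each having $t_0$ as one member, with $t-s\to0$.

(i) Set $K:=G(t_0)F(t_0)$, take $b=c-a$ in (2.3) and pass to the limit along this sequence. The result is

$$c^*Kc+c^*(K-K^*)a\le0\qquad\forall\,a,c\in\mathbb R^m.$$

An affine function of $a$ that is bounded above is constant. Thus $K=K^*$.

(ii) Take $b=-a$ in (2.3) and divide by $t-s$:

$$a^*\Big(G(t)\,\frac{F(t)-F(s)}{t-s}-\frac{G(t)-G(s)}{t-s}\,F(s)\Big)a\le0.$$

The limit along the same sequence is (ii) at $t_0$. □

## 3. Pointwise conditions in the interior of the control set

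It costs nothing to work with the interior of $U$ in the directions of a subspace $P\subset\mathbb R^m$:

$$\operatorname{Int}_PU:=\{u\in U:\ u+(P\cap rB)\subset U\text{ for some }r>0\}.$$

For $P=\mathbb R^m$ this is $\operatorname{Int}U$.

**Theorem 3.1.** *Let $(\bar x,\bar u)$ be a weak local minimizer satisfying (A), and let $P$ be a subspace of $\mathbb R^m$. For a.e. $t$ such that $\bar u(t)\in\operatorname{Int}_PU$ and $\mathcal H_{uu}[t]=0$ on $P$:*

*(i) $M(t)$ is symmetric on $P$;*

*(ii) if $t\in D$, then $R(t)\le0$ on $P$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $P$. The times in question form the union over $k\ge1$ of the sets

$$E_k:=\big\{t:\ \bar u(t)+(P\cap\tfrac1kB)\subset U,\quad \Pi\,\mathcal H_{uu}[t]\,\Pi=0\big\},$$

which are measurable because $U$ is closed. Let $z$ be bounded, measurable and zero outside $E_k$. Lemma 2.1 applies to $v=\pm\Pi z$ and $w=0$. Its first claim gives $\int_0^1\mathcal H_u\Pi z\,dt=0$, and then its second claim gives $\Omega(\Pi z)\le0$.

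Lemma 2.2 now applies to $F\Pi$, $\Pi G$ and $E_k$. It shows that $GF$ is symmetric on $P$ a.e. in $E_k$, and that $GF'-G'F\le0$ on $P$ a.e. in $E_k\cap D$. By (2.1) and (2.2), these are (i) and (ii). □

**Corollary 3.2.** *Let $(\bar x,\bar u)$ be a weak local minimizer satisfying (A), and let $0\le t_1<t_2\le1$. Assume that $\mathcal H_{uu}[\cdot]=0$ a.e. in $[t_1,t_2]$ and that $\mathcal H_{xu}[\cdot]$ and $f_u[\cdot]$ are Lipschitz there. Then $M(t)$ is symmetric and $R(t)\le0$ for a.e. $t\in[t_1,t_2]$ with $\bar u(t)\in\operatorname{Int}U$. Moreover, $M(t)$ is symmetric at every $t\in[t_1,t_2]$ that has a neighborhood in $[t_1,t_2]$ on which $\bar u\in\operatorname{Int}U$ a.e.*

*Proof.* Almost every point of $[t_1,t_2]$ belongs to $D$, so the first claim is Theorem 3.1 with $P=\mathbb R^m$. The second follows by continuity of $M$ on $[t_1,t_2]$. □

**Remark 3.3.** Corollary 3.2 contains [6, Theorem 3.1]. That theorem assumes in addition that the minimizer is strong, that $\bar u$ is integrable on $[t_1,t_2]$, and that $\mathcal H_{xx}[\cdot]$ and $f_x[\cdot]$ are essentially bounded there.

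## 4. Pointwise conditions on the faces of a convex polytope

Let $U=\{u:\ \langle c_i,u\rangle\le d_i,\ i=1,\dots,l\}$. This set may be unbounded or have empty interior.

**Theorem 4.1.** *Let $U$ be as above and let $(\bar x,\bar u)$ be a weak local minimizer satisfying (A). For a.e. $t$ such that $\mathcal H_{uu}[t]=0$ on $P_{\bar u(t)}$, the matrix $M(t)$ is symmetric on $P_{\bar u(t)}$ and, if $t\in D$, then $R(t)\le0$ on $P_{\bar u(t)}$.*

*Proof.* The subspace $P_u$ is the orthogonal complement of those $c_i$ for which $\langle c_i,u\rangle=d_i$. Hence only finitely many subspaces occur as $P_u$. Also $u\in\operatorname{Int}_{P_u}U$, since the remaining inequalities are strict at $u$. Apply Theorem 3.1 to each of these subspaces. □

This contains [6, Theorem 4.3], whose hypotheses give $\mathcal H_{uu}[t]=0$ and $t\in D$ for a.e. $t\in[t_1,t_2]$.

**Remark 4.2.** Let $f=f_0(x)+\sum_{j=1}^mu_jf_j(x)$ and set $[f_j,f_k]:=f_j'f_k-f_k'f_j$. Then $\mathcal H_{uu}=0$, and the entries of $M(t)-M(t)^*$ are $\langle p(t),[f_j,f_k](\bar x(t))\rangle$. By Theorem 4.1, for a.e. $t$ this matrix maps $P_{\bar u(t)}$ into its orthogonal complement. This recovers [6, Corollary 4.4].

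## 5. Pointwise conditions on a smooth boundary

Let $U\ne\mathbb R^m$, and suppose that the oriented distance $b_U:=d_U-d_{\mathbb R^m\setminus U}$ is $C^2$ on an open set $O$. We have $U=\{b_U\le0\}$. The gradient of $b_U$ has norm one on $O\setminus U$, and hence by continuity on $O\cap\partial U$. Put

$$\nu(t):=\nabla b_U(\bar u(t)),\qquad C(t):=b_U''(\bar u(t))$$

when $\bar u(t)\in O$, and let both be zero otherwise. If $\bar u(t)\in O\cap\partial U$, then $P_{\bar u(t)}=\nu(t)^\perp$. The argument of Section 3 carries over, with a projection that depends on time.

**Theorem 5.1.** *Let $U$ and $O$ be as above and let $(\bar x,\bar u)$ be a weak local minimizer satisfying (A). For a.e. $t$ such that*

$$\bar u(t)\in O\cap\partial U\qquad\text{and}\qquad\mathcal H_{uu}[t]-\|\mathcal H_u[t]\|\,C(t)=0\ \text{ on }P_{\bar u(t)}, \tag{5.1}$$

*the matrix $M(t)$ is symmetric on $P_{\bar u(t)}$ and, if $t\in D$ and $\bar u$ is differentiable at $t$, then*

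$$a^*R(t)a-\tfrac12\langle\nu'(t),a\rangle\;a^*\big(M(t)-M(t)^*\big)\nu(t)\le0\qquad\forall\,a\in P_{\bar u(t)}. \tag{5.2}$$

*Proof.* Set $\Pi:=I-\nu\nu^*$. Since $O\cap\partial U$ is a countable union of compact sets, it suffices to consider the measurable set $E$ of times at which (5.1) holds and $\bar u(t)$ lies in a fixed one of them.

Let $v$ be bounded, measurable and zero outside $E$, with $\langle\nu,v\rangle\le0$. For $c>0$ put

$$w:=-\big(\tfrac12v^*Cv+c\big)\chi_E\,\nu.$$

This is the normal correction of [6, Remark 5.2], pushed slightly inward. Uniformly on $E$,

$$b_U(\bar u+hv+h^2w)=h\langle\nu,v\rangle-ch^2+o(h^2),$$

which is negative for small $h>0$. So Lemma 2.1 applies to $v$ and $w$.

First take $v=\mathcal H_u^*/\|\mathcal H_u\|-\nu$ on $E\cap\{\mathcal H_u\ne0\}$, and $v=0$ elsewhere. We obtain $\int_E(\|\mathcal H_u\|-\mathcal H_u\nu)\,dt\le0$. By the equality case of the Cauchy-Schwarz inequality, $\mathcal H_u=\|\mathcal H_u\|\nu^*$ a.e. in $E$.

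Next take $v=\Pi z$, with $z$ bounded, measurable and zero outside $E$. Then $\mathcal H_uv=0$ a.e., and by (5.1)

$$\mathcal H_uw+\tfrac12v^*\mathcal H_{uu}v=-c\,\|\mathcal H_u\|\chi_E\quad\text{a.e.}$$

Lemma 2.1 and $c\to0+$ give $\Omega(\Pi z)\le0$.

Apply Lemma 2.2 to $F\Pi$, $\Pi G$ and $E$. Part (i) and (2.1) give the symmetry of $M$ on $P_{\bar u(t)}$. Part (ii), together with (2.1) and (2.2), gives for a.e. $t\in E\cap D$ at which $\bar u$ is differentiable, and all $a\in P_{\bar u(t)}$,

$$0\ge a^*\big(\Pi G\,(F\Pi)'-(\Pi G)'\,F\Pi\big)a=2\,a^*Ra+a^*(M-M^*)\Pi'a.$$

Since $\Pi'a=-\langle\nu',a\rangle\nu$, this is (5.2). □

**Remark 5.2.** Theorem 5.1 contains [6, Theorem 5.7] at the times when $\bar u(t)\in\partial U$. There $\bar u$, $f_u[\cdot]$ and $\mathcal H_{xu}[\cdot]$ are Lipschitz, $b_U$ is $C^2$ near the range of $\bar u$, and (5.1) is assumed. The inequality is written as

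$$R-\tfrac12Z^*M+\tfrac12MZ\le0\ \text{ on }P_{\bar u(t)},\qquad Z:=V'V^{-1},$$

where $V(\cdot)$ is an orthogonal matrix with last column $\nu(\cdot)$, differentiable at $t$.

To compare it with (5.2), note that $Z^*=-Z$ and $Z\nu=\nu'$. At $a\in P_{\bar u(t)}$ the terms in $Z$ contribute $\frac12a^*(M-M^*)Za$. Since $M$ is symmetric on $P_{\bar u(t)}$, we may replace $Za$ by its normal component $\langle Za,\nu\rangle\nu=-\langle\nu',a\rangle\nu$. The two inequalities therefore coincide.

**Remark 5.3.** At the times when $\bar u(t)\in\operatorname{Int}U$, the proof of [6, Theorem 5.7] appeals to the interior theorem. Its singularity hypothesis must accordingly be read at these times as $\mathcal H_{uu}[t]=0$. With this reading the conclusion follows from Theorem 3.1, because the terms in $Z$ contribute nothing when $M$ is symmetric.

Singularity on the hyperplane $\nu(t)^\perp$ alone would not suffice. Take $U=\{u\in\mathbb R^2:u_2\le1\}$, $f=(u_1,(u_2-x_1)^2)$, $\varphi=x_2$ and $x_0=0$. The zero pair is optimal, $\mathcal H_u=0$, and $\mathcal H_{uu}=0$ on $\nu^\perp$. Yet $M=2e_2e_1^*$ is not symmetric, where $e_i$ denotes the canonical basis.

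## 6. A remark on endpoint constraints

Section 6 of [6] adds a constraint $x(1)\in K$. Under a calmness assumption, it passes to the penalized cost $\varphi+k\,d_K$, with $k$ such that $(\bar x,\bar u)$ remains a local minimizer. Let $q^1$ and $q^2$ be the adjoint arcs with final values $-\nabla\varphi$ and $-\nabla\varphi-k\nabla b_K$. In the abnormal case, [6, Theorem 6.7] asserts that, at a.e. interior time, $M$ is symmetric for one of these two arcs. We do not reprove this extension, since as stated it fails in the following example:

$$f=(u_1,u_2,x_1u_2),\quad U=[-1,1]^2,\quad x_0=0,\quad K=\{x_3\le0\},\quad\varphi=-x_3-x_3^2.$$

Near the origin $\varphi\ge-2d_K$, so the zero pair is a strong local minimizer and the problem is calm. The pair is singular, and it is abnormal with adjoint arc $-e_3$. The constant controls $(h,h)$ give $x_3(1)=h^2/2$, so the penalization requires $k>1$. Then $q^1=e_3$ and $q^2=(1-k)e_3$. The corresponding matrices $M$ are $e_2e_1^*$ and $(1-k)e_2e_1^*$, and neither is symmetric.
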